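# The Price of Finite Memory in Fixed-Order Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector that reads an input part by part must decide when to stop. In the text experiment of He, Mineiro and Karampatziakis (2016), it decides from the predictor's current scores and the number of parts read. We determine how much memory can add in the worst case. We assume a fixed reading order, equal part costs, binary labels, 0–1 loss and exact Bayes scores. The best selector in a class is compared with the best policy that sees all parts read so far.

Over all distributions, cost levels and input lengths, the worst ratio for selectors with $m$ memory states is exactly a constant $\rho_m$. It is the value of a ski-rental game in which the purchase is timed by a Markov chain with $m$ transient states. We prove that $\rho_1=2$, $\rho_2<1.71$ and $\rho_m=e/(e-1)+\Theta(1/m)$. The ratio is unchanged by a window of past scores, provided every score eventually leaves the window. If the selector must use the quadratic classifiers of He et al., the ratio on inputs with $n$ parts is $\Theta(\sqrt{\log n})$ for every fixed $m$.

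## 1 Introduction

An agent that pays for information has to judge whether the next piece is worth its cost. Its current confidence does not settle this. Of two equally ambiguous documents, one may be resolved by the next sentence and the other never. A selector that sees only a summary of the document must hedge between these cases.

He et al. (2016) split such an agent into a *task predictor* and an *information selector*, and train the selector by imitation. Their analysis names the policy class and the state representation as limits on performance. Their framework permits recurrent selectors, but their text model, TL;DR, uses a quadratic classifier on the current scores and the position. We ask how far richer selectors of this kind can go.

To isolate the selector, we give it a perfect predictor and choose the best member of its class for each distribution. As in TL;DR, parts have equal costs and are read in order. The *price* of a class is the worst-case ratio between its best loss and that of the best policy that sees the parts themselves. A lower bound on the price applies to every training method and every reference policy.

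For binary labels and 0–1 loss, the prices are as follows. The first row is for $n$ parts, and the others are worst cases over all $n$.

| Selector | Price |
|---|---|
| Quadratic classifier, any fixed number of memory states | $\Theta(\sqrt{\log n})$ |
| Any function of the time and a window of scores | $2$ |
| The same, with one bit of memory | $\rho_2<1.71$ |
| The same, with $m$ memory states | $\rho_m=\frac e{e-1}+\Theta(1/m)$ |
| Any function of all past scores (known; see Section 2) | $\frac e{e-1}\approx1.58$ |

Our main contribution is the exact characterization for every $m$ (Theorem 1) and its rate (Theorem 2). To come within a small $\varepsilon$ of $e/(e-1)$, a selector needs $\log_2(1/\varepsilon)\pm O(1)$ bits of memory, and that many suffice. The window may contain all but the first $\log t$ scores at time $t$, and the price does not fall. In the worst case, one recurrent bit is worth more than any such window.

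## 2 Related Work

The closest work is Ma and Tzamos (2023), who model the purchase of information as the problem of stopping a supermartingale. They obtain competitive ratios of $2$ with a deterministic rule and $e/(e-1)$ with a randomized one, by tracking a running sum of reciprocal risks. The second ratio matches the ski-rental lower bound of Karlin et al. (1994). Our upper bound adapts their time change, and we do not claim the upper bounds $2$ and $e/(e-1)$ as new. Ski rental gives no lower bound that depends on memory, because a skier who knows the date has nothing else to remember. We show that every finite memory has a strictly larger price, and we identify it.

Jitkrittum et al. (2023) describe when confidence-based deferral in a cascade agrees with the Bayes rule. Yang et al. (2025) show that exit rules have no bounded ratio against a benchmark that knows future losses. Our benchmark sees neither the label nor the unread parts.

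Inference with finite memory goes back at least to Hellman and Cover (1970), and randomized counting to Morris (1978). Aldous and Shepp (1987) proved that the absorption time of a chain with $m$ transient states has variance at least $1/m$ times its squared mean. We need a localized version, since a variance bound does not prevent a mixture of such laws from having a sharp right edge.

Two proof ideas are borrowed. Using Ramsey's theorem to remove an algorithm's dependence on labels is familiar from Naor and Stockmeyer (1995). The factorization in Lemma 3 is the usual loop-erasure decomposition (see Marchal, 2000).

## 3 Finite-Memory Acquisition Framework

An *instance* consists of a length $n$, a weight $\lambda>0$, and a distribution of finite-valued parts $x_1,\dots,x_n$ with a label $y\in\{0,1\}$. After $t$ parts, the predictor reports the score $p_t=\Pr(y=1\mid x_1,\dots,x_t)$ and predicts the likelier label.

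**Loss function.** Following He et al., stopping at time $t$ costs $\mathbf 1\{\hat y\ne y\}+\lambda t/n$. We measure losses in units of $\kappa=\lambda/n$. The *risk*
$$R_t=\min(p_t,1-p_t)/\kappa$$
is a nonnegative supermartingale. A stopping time $\tau\le n$ has loss $J(\tau)=\mathbb E[\tau+R_\tau]$. Let $\mathrm{OPT}$ be the minimum over all stopping times of the parts.

**Selectors.** A *window* is a nondecreasing, unbounded, integer-valued function $w$ with $0\le w(t)\le t$. It is fixed in advance and does not depend on $n$.

An *$m$-state selector* starts in a state in $[m]$. At each time $t=0,\dots,n-1$, it applies an arbitrary function to $t$, the scores $p_{w(t)},\dots,p_t$ and its state. The result is a new state or STOP. It stops at time $n$ if it has not stopped earlier. With $w(t)=t$, it sees only the current score.

**Price.** The price of a class $\Pi$ is the supremum, over instances with $\mathrm{OPT}>0$, of
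$$\inf_{\pi\in\Pi}J(\pi)/\mathrm{OPT}.$$
The selector may depend on the instance. Randomization therefore does not change the price, since the coins can be fixed at favorable values.

## 4 Using Memory as a Clock

**Clocks.** Consider a time-homogeneous, continuous-time Markov chain with $m$ transient states and one absorbing state, started from any distribution. Let $\mathrm{PH}_m$ be the set of absorption times of such chains, the phase-type variables of order $m$.

**The limiting game.** Let $\mathcal G$ be the set of continuous nonincreasing functions $g:[0,\infty)\to[0,\infty)$ with $g(0)>0$. Define
$$\Phi_g(x)=g(x)+\int_0^xg,\qquad \rho_m=\sup_{g\in\mathcal G}\ \inf_{X\in \mathrm{PH}_m}\frac{\mathbb E\,\Phi_g(X)}{\int_0^1g}.$$
In ski-rental terms, $g(x)$ is proportional to the probability that the season lasts beyond $x$, and $X$ is the purchase time.

**The selector.** The memory holds the state of a chain with absorption time $X$. At time $t$, the selector runs the chain for $1/R_t$ units of time, where $1/0=\infty$. It stops if the chain has been absorbed. One uniform random number per step suffices to sample the transition, and fixing these numbers gives an $m$-state selector.

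**Proposition 1.** *The price of $m$-state selectors that see only the time and the current score is at most $\rho_m$.*

*Proof.* Let $Q_t=\sum_{s=0}^t1/R_s$. For $q\ge0$, let $t(q)$ be the first $t<n$ with $Q_t>q$, or $n$ if there is none. The selector stops at $t(X)$ almost surely. The $t(q)$ are stopping times that are nondecreasing in $q$, so $g_0(q)=\mathbb ER_{t(q)}$ is nonincreasing, and $g_0(0)=R_0$.

For each $t<n$, the integral of $R_{t(q)}$ over $\{q:t(q)=t\}$ is at most $1$, with equality if $Q_t<\infty$. Hence $t(x)\le\int_0^xR_{t(q)}\,dq$, which gives
$$J(t(x))\le\Phi_{g_0}(x).$$
For an optimal $\tau$, the same fact and optional stopping give
$$\int_0^1g_0\le\mathbb E\int_0^1R_{t(q)}\mathbf 1\{t(q)<\tau\}\,dq+\int_0^1\mathbb ER_{t(q)\vee\tau}\,dq\le\mathbb E\tau+\mathbb ER_\tau=\mathrm{OPT}.$$

Extend $g_0$ by $R_0$ on the negative axis, and let $g(q)$ be its average over $[q-\eta,q]$. Then $g\in\mathcal G$, $g\ge g_0$ and $\int_0^1g\le\mathrm{OPT}+\eta R_0$. The infimum of the selector's loss over $X\in\mathrm{PH}_m$ is therefore at most $\rho_m(\mathrm{OPT}+\eta R_0)$. Let $\eta\to0$. ∎

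## 5 Analysis

A general selector can vary its updates with time and inspect a long window. We now show that neither freedom improves on the clock.

**Theorem 1.** *In the setting of Section 3, for every $m\ge1$ and every window $w$, the price of $m$-state selectors is exactly $\rho_m$.*

**Theorem 2.** *We have $\rho_1=2$ and $\rho_2<1.71$. There are absolute constants $c,C>0$ such that, for all $m\ge1$,*
$$\frac e{e-1}+\frac cm\ \le\ \rho_m\ \le\ \frac e{e-1}+\frac Cm .$$

### 5.1 Proof of Theorem 1

We build instances in which the selector has to count stages of reading. Ramsey's theorem makes the positions of the stages uninformative. We then show that the count behaves like the absorption time of a Markov chain with no additional states.

**Scripts.** A *script* $r$ is a sequence $0<r_1\le\dots\le r_{T-1}$ with an end time $2\le T\le n$. Its *area* before time $t$ is $A(t)=\sum_{1\le s<t}1/r_s$.

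Fix a finite family of scripts, and choose $\kappa$ so that $1+r_t\le1/(2\kappa)$ for all their entries. Given a *guess* $b\in\{0,1\}$, feed a selector the scores $p_0=1/2$ and $p_t=|b-\kappa r_t|$. Let $\sigma$ be the time at which it stops. Set $\sigma=1$ if it stops at time $0$, and $\sigma=T$ if it does not stop before $T$. Define
$$\operatorname{cost}(r)=1+r_1\big(A(\sigma)+\mathbf 1\{\sigma<T\}\big),\qquad \operatorname{opt}(r)=1+r_1\min\{A(T),1\}.$$

**Lemma 1.** *If $\Pi$ has price at most $\rho$ on instances with $n$ parts, there is a random pair $(\pi,b)$, with $\pi\in\Pi$, such that $\mathbb E\operatorname{cost}(r)\le\rho\operatorname{opt}(r)$ for every script in the family.*

*Proof.* Any distribution over the family defines an instance, as follows. The first part names a script drawn from that distribution and a uniform guess $b$. The label differs from $b$ with probability $\kappa r_1$. Each later part is blank or displays the label, and part $T$ always displays it.

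If $y\ne b$, nothing is displayed before $T$. If $y=b$, choose the display time so that, given the script and the guess,
$$\Pr(y=b,\ \text{no display by time }t)=r_1/r_t-\kappa r_1\qquad(1\le t<T).$$
This is possible because the right side is positive, nonincreasing and initially $1-\kappa r_1$. Thus there is no display by time $t$ with probability $r_1/r_t$, and on that event $p_t=|b-\kappa r_t|$.

For each $1\le t<\sigma$, the selector reads part $t+1$ with probability at least $r_1/r_t$. If $\sigma<T$, it also pays risk $r_\sigma$ with probability $r_1/r_\sigma$. Its loss on the script is therefore at least $\operatorname{cost}(r)$. This also holds if it stops at time $0$, by the choice of $\kappa$.

A policy that sees the first part can stop there or wait for the display. The better choice costs $\operatorname{opt}(r)$. So for every distribution over scripts, some pair $(\pi,b)$ makes the average of $\operatorname{cost}-\rho\operatorname{opt}$ nonpositive. There are finitely many possible cost vectors, and the minimax theorem completes the proof. ∎

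**Stages.** Suppose the price is at most $\rho$. Fix an integer $M\ge2$, and choose integers $1=T_0<T_1<\cdots$ with
$$T_j\ge MT_{j-1},\qquad w(T_j)\ge T_{j-1}.$$
Take $n=T_N$. For each sequence $0=j_0<j_1<\dots<j_k\le N$, form the script with
$$r_t=MT_{j_l}\qquad(T_{j_{l-1}}\le t<T_{j_l})$$
and end time $T_{j_k}$. Each of its $k$ *stages* has area between $(1-1/M)/M$ and $1/M$.

Let $\Sigma=[m]\cup\{\mathrm{STOP}\}$, and fix a selector and a guess. A first stage ending at $T_j$ leaves the selector in some state $s_j\in\Sigma$. During a later stage, from $T_i$ to $T_j$, the window starts no earlier than $T_{i-1}$. It therefore meets only that stage and the preceding one, and its contents are determined by $i$, $j$ and the time. The stage thus acts by a map $F_{ij}:\Sigma\to\Sigma$ that fixes STOP and does not depend on the rest of the script.

Lemma 1 makes $(s_i,F_{ij})$ a random array. Let $Y$ be the number of stages completed without stopping. Since $r_1\ge M^2$, every script with $k$ stages satisfies
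$$\frac{\mathbb E\min(Y,k)}M+\Pr(Y<k)\le\rho'\min\Big(\frac kM,1\Big),\qquad\rho'=\rho\,\frac{M+1}{M-1}.\tag{1}$$

**Removing the positions.** Fix $L$. For each $k\le L$, color the $k$-subsets of $[N]$ by the law of the corresponding subarray, with probabilities rounded to multiples of $1/L$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives an $L$-subset that is homogeneous for every $k\le L$. Relabel its elements $1,\dots,L$ in order.

Let $L\to\infty$ along a subsequence on which all finite-dimensional laws converge. The limit is an infinite array whose law is invariant under increasing reindexings. Such an array is called *contractable*. For this array, put
$$S_1=s_1,\qquad S_{l+1}=F_{l,l+1}(S_l),\qquad Y=\#\{l:S_l\ne\mathrm{STOP}\}.$$
Then (1) holds for every $k$. Letting $k\to\infty$ shows that $Y$ is almost surely finite and that (1) also holds for $k=\infty$.

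Fix $g\in\mathcal G$. Sum (1) with weight $g((k-1)/M)-g(k/M)$ on each $k\ge1$ and weight $g(\infty)$ on $k=\infty$. The result is
$$\mathbb E\Big[\frac1M\sum_{i=0}^{Y-1}g(i/M)+g(Y/M)\Big]\le\frac{\rho'}M\sum_{i=0}^{M-1}g(i/M).$$
Since $g$ is nonincreasing,
$$\mathbb E\,\Phi_g(Y/M)\le\rho'\Big(\int_0^1g+\frac{g(0)}M\Big).\tag{2}$$

**Removing the dependence between stages.** We use the representation theorem for contractable arrays (Kallenberg, 2005, Theorem 7.15). It states that a contractable array $(s_i,F_{ij})_{i<j}$ with values in finite sets has the law of
$$s_i=f_1(\alpha,\xi_i),\qquad F_{ij}=f_2(\alpha,\xi_i,\xi_j,\eta_{ij}),$$
where $f_1,f_2$ are measurable and all the variables $\alpha,\xi_i,\eta_{ij}$ are independent and uniform on $[0,1]$.

Consecutive maps share a variable $\xi_i$, which might serve as extra memory. The next lemma rules this out. Let $\mathrm{PH}_m^+$ be defined like $\mathrm{PH}_m$, except that the $m$ states need not be transient, so absorption may take infinite time.

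**Lemma 2.** *For every continuous $\Psi:[0,\infty]\to\mathbb R$,*
$$\liminf_{M\to\infty}\ \inf\ \mathbb E\,\Psi(Y/M)\ \ge\ \inf_{X\in\mathrm{PH}_m^+}\mathbb E\,\Psi(X),$$
*where the infimum on the left is over contractable arrays of the above form.*

*Proof.* By conditioning, we may omit $\alpha$. Take a sequence of arrays, with $M\to\infty$, that attains the left side in the limit. By compactness, we may assume that $Y/M$ converges in law on $[0,\infty]$. It suffices to find variables in $\mathrm{PH}_m^+$ with the same limit.

Put $K=\lfloor M^{1/4}\rfloor$ and $L=\lfloor M/K\rfloor$. Represent maps of $\Sigma$ by 0–1 stochastic matrices. Let $P_l(\xi,\xi')$ be the expected product of $l$ consecutive maps, given that the first and last of their $\xi$-variables are $\xi$ and $\xi'$.

Consider a block of $L$ maps, with variables $\xi_0,\dots,\xi_L$. For $0<a<L$, set
$$D_a=P_a(\xi_0,\xi_a)P_{L-a}(\xi_a,\xi_L)-P_L(\xi_0,\xi_L).$$
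This is the $L^2$ projection of the block's product onto the functions of $(\xi_0,\xi_a,\xi_L)$ that have mean zero given $(\xi_0,\xi_L)$. These spaces are orthogonal for different $a$. The product has squared Frobenius norm $m+1$, so Bessel's inequality gives
$$\sum_a\mathbb E\|D_a\|_F^2\le m+1.$$

We can therefore choose an index $a$ and a value $\xi^*$ for which $\mathbb E[\|D_a\|_F^2\mid\xi_a=\xi^*]\le(m+1)/(L-1)$. Put $U(\xi)=P_a(\xi,\xi^*)$ and $V(\xi)=P_{L-a}(\xi^*,\xi)$. By Cauchy–Schwarz,
$$\mathbb E\,\|P_L(\xi,\xi')-U(\xi)V(\xi')\|_1\le\delta:=\frac{(m+1)^{3/2}}{\sqrt{L-1}},$$
where $\|\cdot\|_1$ sums the absolute values of the entries.

Write $e_s$ for the point mass at $s$. The law of $S_{1+kL}$ is
$$\mathbb E\big[e_{f_1(\zeta_0)}P_L(\zeta_0,\zeta_1)\cdots P_L(\zeta_{k-1},\zeta_k)\big],$$
with independent uniform $\zeta_i$. Replace each factor by $U(\zeta_{i-1})V(\zeta_i)$. All the matrices are stochastic, so this changes the law by at most $k\delta$ in $\ell_1$. The expectation now factors as $\beta H^{k-1}\,\mathbb EV(\zeta)$, where
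$$\beta=\mathbb E[e_{f_1(\zeta)}U(\zeta)],\qquad H=\mathbb E[V(\zeta)U(\zeta)].$$

Let $G$ be the hitting time of STOP for the discrete-time chain with initial law $\beta$ and transition matrix $H$. Both $U$ and $V$ fix STOP. Hence the mass that $\beta H^{k-1}\mathbb EV(\zeta)$ gives to STOP lies between the masses given by $\beta H^{k-1}$ and $\beta H^k$. It follows that
$$\Pr(G\le k-1)-k\delta\ \le\ \Pr(Y\le kL)\ \le\ \Pr(G\le k)+k\delta.$$
As $K\to\infty$, $K\delta\to0$ and $KL/M\to1$, the variables $G/K$ and $Y/M$ have the same limit law.

Finally, let $X\in\mathrm{PH}_m^+$ be the absorption time for the generator $K(H-I)$ and initial law $\beta$. Then $\Pr(X\le x)=\Pr(G\le Z)$, where $Z$ is an independent Poisson variable of mean $Kx$. Since $Z/K\to x$ in probability, $X$ has that limit law too. ∎

**Completing the proof.** For $\gamma>0$, let
$$\Psi(x)=g(x)+\int_0^xe^{-\gamma v}g(v)\,dv .$$
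This function is continuous on $[0,\infty]$ and at most $\Phi_g$. By (2) and Lemma 2,
$$\inf_{X\in\mathrm{PH}_m^+}\mathbb E\Psi(X)\le\rho\int_0^1g.$$

Given $X\in\mathrm{PH}_m^+$, add absorption at rate $\gamma$ from every state. The new absorption time is $X'=\min(X,E)\in\mathrm{PH}_m$, with $E$ an independent exponential variable. Put $I=\mathbb E\int_0^Xe^{-\gamma v}g(v)\,dv$. Then
$$\mathbb E\int_0^{X'}g=I,\qquad \mathbb Eg(X')\le\mathbb Eg(X)+\mathbb E[g(E);E<X]=\mathbb Eg(X)+\gamma I.$$
So $\mathbb E\Phi_g(X')\le(1+\gamma)\mathbb E\Psi(X)$. Letting $\gamma\to0$ and taking the supremum over $g$ gives $\rho_m\le\rho$. Proposition 1 supplies the matching upper bound. ∎

### 5.2 Proof of Theorem 2

Write $\rho^*=e/(e-1)$. Let $X^*$ have density $e^x/(e-1)$ on $[0,1]$, and let $F$ be its distribution function.

**Upper bounds.** Every $g\in\mathcal G$ is a nonnegative mixture of the indicators of $[0,u)$, for $0<u\le\infty$. Hence, whenever the law of $X$ is a mixture of laws from $\mathrm{PH}_m$,
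$$\rho_m\le\sup_{u>0}\frac{L_X(u)}{\min(u,1)},\qquad L_X(u)=\mathbb E\min(X,u)+\Pr(X<u).$$

An exponential variable of mean $1$ has $L_X(u)=2(1-e^{-u})$, so $\rho_1\le2$.

A sum of two independent exponentials of rate $3$ has $L_X\le5/3$. With $v=3u$, it satisfies
$$L_X(u)/u=\big(5-(5+4v)e^{-v}\big)/v.$$
This is the running average of the unimodal function $(1+4v)e^{-v}$. Its maximum is $1.708\ldots$, near $v=1.27$, so $\rho_2<1.71$.

For $m\ge3$, take $X=\Gamma X^*$, where $\Gamma$ is an independent sum of $m$ independent exponentials of rate $m$. Given $X^*$, this variable is in $\mathrm{PH}_m$. Direct integration gives $L_{X^*}(u)=\rho^*\min(u,1)$. For $u\ge1$, we have $L_X(u)\le1+\mathbb EX^*=\rho^*$.

For $u<1$, Jensen's inequality gives $\mathbb E\min(X,u)\le\mathbb E\min(X^*,u)$. The function $F(v)-\rho^*v^2/2$ is concave on $[0,\infty)$, so
$$\Pr(X<u)=\mathbb EF(u/\Gamma)\le F(u)+uF'(u)\,\mathbb E(\Gamma^{-1}-1)+\tfrac12\rho^*u^2\,\mathbb E(\Gamma^{-1}-1)^2 .$$
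The last two expectations are $1/(m-1)$ and $(m+2)/((m-1)(m-2))$. Thus $L_X(u)\le(\rho^*+C/m)u$.

**The lower bound for one state.** Take $g(x)=1+\eta^{-1}e^{-x/\eta}$ with $\eta$ small, so that $\int_0^1g\le2$. An exponential variable of rate $a\in(0,\infty]$ gives
$$\mathbb E\Phi_g(X)=1+\frac1a+\frac{1+a}{1+a\eta}\ge\frac4{1+4\eta}.$$
For $a\le4$, this follows from $a+1/a\ge2$. For $a\ge4$, the last fraction on the left is increasing in $a$ and suffices alone. Every law in $\mathrm{PH}_1$ is a mixture of these, so letting $\eta\to0$ gives $\rho_1=2$.

**The lower bound for many states.** We show that mixtures of laws from $\mathrm{PH}_m$ cannot reproduce the edge of $X^*$ at $1$ on a scale finer than $1/\sqrt m$. We begin with their structure.

**Lemma 3.** *Every law in $\mathrm{PH}_m$ is a mixture of laws of the following kind: the sum of the points of a Poisson process on $(0,\infty)$ whose intensity $\nu$ satisfies, for all $\ell>0$ and $\theta\in\mathbb R$,*
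$$\int_{(0,\ell]}x^2e^{\theta x}\,\nu(dx)\ \ge\ \frac1m\Big(\int_{(0,\ell/2]}xe^{\theta x}\,\nu(dx)\Big)^2.\tag{3}$$

*Proof.* Let $q_{ij}$ be the transition rates, $q_{i0}$ the absorption rates and $q_i$ the total rates. For $i\in V\subseteq[m]$, let
$$\Lambda_V(i)=\mathbb E_i[e^{-sX};\ \text{the chain stays in }V\text{ until absorption}].$$
Let $\pi(dx)$ be the rate at which the chain leaves $i$ on an excursion that stays in $V$ and first returns to $i$ after time $x$. Conditioning on the first excursion and solving for $\Lambda_V(i)$ gives
$$\Lambda_V(i)=\frac{q_{i0}+\sum_{j\in V\setminus i}q_{ij}\Lambda_{V\setminus i}(j)}{s+q_i-\int e^{-sx}\pi(dx)}.$$
By transience, $d=q_i-\pi((0,\infty))$ is positive. The denominator equals $d(1+\varphi(s))$, where
$$\varphi(s)=\frac1d\Big(s+\int(1-e^{-sx})\,\pi(dx)\Big).$$
Iterating the recursion expresses $\mathbb Ee^{-sX}$ as a convex combination of products of at most $m$ factors of the form $1/(1+\varphi)$.

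Each factor is completely monotone, as one sees by expanding the denominator in a geometric series. So are $\varphi'$ and $-\varphi''$. Thus $\varphi'/(1+\varphi)$ is completely monotone and tends to zero at infinity. By Bernstein's theorem, it is the Laplace transform of a measure $\tilde\nu(dx)=x\nu(dx)$ on $(0,\infty)$.

Integrating gives $\log(1+\varphi(s))=\int(1-e^{-sx})\,\nu(dx)$. The factor is therefore the Laplace transform of a Poisson sum with intensity $\nu$. Differentiating instead gives
$$\int xe^{-sx}\,\tilde\nu(dx)=\Big(\int e^{-sx}\,\tilde\nu(dx)\Big)^2+\frac{-\varphi''(s)}{1+\varphi(s)}.$$
The last term is completely monotone, so $x\tilde\nu\ge\tilde\nu*\tilde\nu$ as measures. Integrating $e^{\theta x}$ over $(0,\ell]$ proves (3) for a single factor, with $1$ in place of $1/m$. The intensities of the factors add, and Cauchy–Schwarz proves (3) for the product. ∎

Since $\rho_m$ is nonincreasing in $m$, we may assume $m\ge640^2$. Put
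$$h=\frac1{128\sqrt m},\qquad \ell=\frac h{20},\qquad \chi(x)=4e\min\{e^{x/h},e^{-8}\}.$$

**Lemma 4.** *There is an absolute constant $C_1$ such that every $X\in\mathrm{PH}_m$ satisfies*
$$\Pr(|X-1|\le h)\le\frac h8+\frac{C_1}h\,\mathbb E(X-1)^++\mathbb E\chi(X-1).$$

*Proof.* The inequality is preserved by mixtures, so let $X$ be a Poisson sum satisfying (3). Write $X=W+B$, where $W$ sums the points of size at most $\ell$ and $B$ sums the rest. These variables are independent.

*Small points.* We claim that, for $z\ge1/2$,
$$\Pr(|W-z|\le h)\le\frac{4e^3}h\,\mathbb E(W-z)^++\mathbb E\chi(W-z).\tag{4}$$
Assume that $W$ is not identically zero. Let $\Pr_\theta$ be its law reweighted by $e^{\theta W}$. This is a Poisson sum with intensity $e^{\theta x}\nu(dx)$ on $(0,\ell]$. Its mean $\mu_\theta$ increases continuously from $0$ to $\infty$ as $\theta$ ranges over $\mathbb R$. Let $s_\theta$ be its standard deviation.

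If points below $\ell/2$ contribute at least half the mean, (3) gives $s_\theta^2\ge\mu_\theta^2/(4m)$. Otherwise $s_\theta^2\ge\ell\mu_\theta/4$. As $\ell\ge1/(4m)$, it follows that
$$\mu_\theta\ge1/4\quad\Longrightarrow\quad s_\theta\ge\frac1{8\sqrt m}=16h .$$

Split $W$ into $N$ independent, identically distributed summands, apply the Berry–Esseen theorem, and let $N\to\infty$. Under $\Pr_\theta$, the distribution function of $(W-\mu_\theta)/s_\theta$ differs from the standard normal one by at most
$$s_\theta^{-3}\int_{(0,\ell]}x^3e^{\theta x}\,\nu(dx)\le\ell/s_\theta.$$

Suppose first that $\mu_\theta=z$ for some $\theta\le1/h$. The normal approximation gives
$$\Pr{}_\theta(|W-z|\le h)\le0.9\,h/s_\theta,\qquad \Pr{}_\theta(h<W-z\le2h)\ge0.29\,h/s_\theta .$$
A point of the second interval exceeds a point of the first by between $0$ and $3h$. Undoing the reweighting therefore increases the ratio of these probabilities by a factor of at most $e^3$. Hence $\Pr(|W-z|\le h)\le4e^3\Pr(W>z+h)$, and (4) follows from Markov's inequality.

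Otherwise take $\theta=1/h$, so that $\mu_\theta<z$. Then $\Pr_\theta(W\le z-8h)\ge1/4$. If $\mu_\theta<1/4$, this follows from Markov's inequality. If not, it follows from the normal approximation, because $z-8h\ge\mu_\theta-s_\theta/2$. Therefore
$$\Pr(W\ge z-h)\le e\,\mathbb Ee^{(W-z)/h}\le4e\,\mathbb E\big[e^{(W-z)/h};\,W\le z-8h\big]\le\mathbb E\chi(W-z).$$
This proves (4).

*Large points.* We claim that, for $z\ge1/4$,
$$\Pr(|B-z|\le h)^2\le2296\,\mathbb E(B-z)^+.\tag{5}$$
Let $B'$ be an independent copy of $B$. Condition on the pooled points $a_1,\dots,a_N$ of the two processes, and let $s$ be their sum. Then
$$B=(s+D)/2,\qquad B'=(s-D)/2,\qquad D=\sum_i\epsilon_ia_i,$$
with independent uniform signs $\epsilon_i$. If both variables are within $h$ of $z$, then $s\ge2z-2h\ge1/4$ and $|D|\le2h$. Consider any pool with $s\ge2z-2h$.

When all $a_i\ge\ell$, the Littlewood–Offord theorem of Erdős (1945) says that $D$ lies in a given open interval of length $2\ell$ with probability at most $N^{-1/2}$. Thus $\Pr(|D|\le2h)\le41/\sqrt N$.

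Khintchine's inequality gives $\mathbb E|D|\ge\|a\|_2/\sqrt3$. Also $\|a\|_2^2\ge\ell s\ge h/80\ge(14h)^2$, and $\|a\|_2\ge s/\sqrt N$. Given the pool, we obtain
$$\mathbb E(B-z)^+\ge\frac{\mathbb E|D|}4-h\ge\frac{\|a\|_2}{14}\ge\frac1{56\sqrt N}.$$
Comparing the two bounds and averaging over pools proves (5).

*Combining the bounds.* If $|X-1|\le h$, then $B\le1/2$ or $W\le3/4$. On the first event, condition on $B$ and apply (4) with $z=1-B$. On the second, condition on $W$ and apply (5) with $z=1-W$, together with the inequality $p\le h/8+2p^2/h$. Adding the results proves the lemma. ∎

It remains to turn Lemma 4 into a function $g$. Let
$$\psi_0(x)=\frac{C_1}h(x-1)^++\chi(x-1)-\Big(1-\frac{|x-1|}h\Big)^+ .$$
By the lemma, $\mathbb E\psi_0(X)\ge-h/8$ for all $X\in\mathrm{PH}_m$. The density of $X^*$ is at most $1.6$, and it is at least $1$ on $[1-h,1]$. Hence
$$\mathbb E\psi_0(X^*)\le1.6\cdot4e\cdot9e^{-8}h-h/2\le-3h/8 .$$
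The function $\psi_0$ is $O(1/h)$-Lipschitz. Shifting and rescaling it gives a $\frac1{10}$-Lipschitz function $\psi$ with $\psi(0)=0$ and, for an absolute constant $c'>0$,
$$\mathbb E\psi(X)\ge\mathbb E\psi(X^*)+c'/m\qquad(X\in\mathrm{PH}_m).$$

Define
$$g(x)=e^{-x}\Big(1+\int_0^xe^v\psi'(v)\,dv\Big)\quad(x\le1),\qquad g(x)=g(1)\quad(x>1).$$
On $[0,1]$ we have $g\ge1.1e^{-1}-0.1>0.3$, and $g'=\psi'-g<0$ almost everywhere. So $g\in\mathcal G$. Moreover $\Phi_g=1+\psi$ on $[0,1]$, and $\Phi_g\ge1+\psi$ beyond $1$.

The derivative of $e^x\int_0^xg$ is $e^x\Phi_g(x)$. Integrating over $[0,1]$ gives $\rho^*\int_0^1g=\mathbb E\Phi_g(X^*)=1+\mathbb E\psi(X^*)$, which lies in $[0.9,1.1]$. Therefore
$$\rho_m\ge\rho^*\,\frac{1+\mathbb E\psi(X^*)+c'/m}{1+\mathbb E\psi(X^*)}\ge\rho^*+\frac cm .$$
This completes the proof of Theorem 2. ∎

**Discussion.** Proposition 1 uses only that the risk is a nonnegative supermartingale. It therefore holds for any number of classes and any bounded nonnegative task loss, with a Bayes predictor. It asserts that a good selector exists, and does not assert that imitation learning finds it. The lower bound in Theorem 1 uses small $\lambda$ and, because of Ramsey's theorem, extremely long inputs. It rules out better guarantees that hold for all lengths, but does not determine the price at a given length.

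## 6 TL;DR: The Quadratic Selector

Theorem 1 allows the updates to depend on time in an arbitrary way. We now consider the class used in the TL;DR experiment, specialized to two labels. Its features are the negative log-probabilities of the labels, their margin, the divergence between the scores and the prior, the predicted label, and $t$.

A *quadratic $m$-state selector* has, for each state, $m+1$ polynomials of degree at most two in these features. The largest polynomial determines the next state or STOP, with a fixed rule for ties. The selector stops when $p_t\in\{0,1\}$. The class of He et al. is the case $m=1$.

**Theorem 3.** *In the setting of Section 3, for each fixed $m$, the price of quadratic $m$-state selectors on instances with $n$ parts is $\Theta(\sqrt{\log n})$.*

*Proof of the upper bound.* The smaller negative log-probability is $-\ln(1-\kappa R_t)$. It is half the difference between the sum of the two negative log-probabilities and their margin, so it is linear in the features. Let $\sigma$ be the first time it is at most $2\kappa M(t+1)$, or $n$ if there is none.

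We have $r\le-\ln(1-r)\le2r$ on $[0,1/2]$. So before time $n$, this rule stops only if $R_t\le2M(t+1)$, and continues only if $R_t>M(t+1)$. For an optimal $\tau$, it follows that
$$\sigma+R_\sigma\le\tau+2M\tau+R_{\sigma\vee\tau}+\sum_{t=0}^{n-1}\frac{R_{t\vee\tau}}{M(t+1)} .$$
Optional stopping gives
$$J(\sigma)\le(1+2M)\,\mathbb E\tau+\Big(1+\frac{1+\ln n}M\Big)\mathbb ER_\tau.$$
Take $M=\sqrt{\ln n}$.

*Proof of the lower bound.* The real field with exponentiation is o-minimal (Wilkie, 1996). Consequently, subsets of $\mathbb R$ defined by a fixed formula in $+,\times,<,\exp$ have a number of connected components that is bounded independently of the formula's real parameters (van den Dries, 1998, Chapter 3). Consider scores $p_t=|b-\gamma t|$ with $0<\gamma t<1/2$. Along them, the selector's update map $\Sigma\to\Sigma$ changes at most $d$ times, where $d\ge1$ depends only on $m$.

Let $K=\lfloor(n/m)^{1/(2d)}\rfloor$, which is at least $3$ for large $n$. Put $T_j=mK^j$ and $M=\sqrt{\ln K}$. For each $j=1,\dots,2d$, take two scripts with entries
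$$r_t=M\max(t,T_{j-1}).$$
The short one ends at $2T_{j-1}$ and the long one at $T_j$.

Fix a selector and a guess. For at least $d$ values of $j$, the update map is constant on $[T_{j-1},T_j)$. For such a $j$, there are two cases.

- The selector stops before $T_{j-1}+m\le2T_{j-1}$. On the short script, $\operatorname{cost}\ge r_1$ and $\operatorname{opt}\le1+2r_1/M\le3r_1/M$.
- The selector applies the map $m$ times without stopping. It has then repeated a state, so it does not stop before $T_j$. On the long script, $\operatorname{cost}\ge r_1(\ln K)/M=r_1M$ and $\operatorname{opt}\le2r_1$.

In either case, one of the two scripts has $\operatorname{cost}/\operatorname{opt}\ge M/3$. The average of this ratio over all $4d$ scripts is thus at least $M/12$, for every selector and guess. By Lemma 1, the price is at least $M/12=\Omega(\sqrt{\log n})$. ∎

## 7 Conclusion

For fixed-order reading with equal costs and exact binary scores, we have determined how far a score-based selector can be improved in the worst case. The quadratic selector loses a factor of order $\sqrt{\log n}$, and a fixed amount of memory does not change that order. With unrestricted updates, the factor is $\rho_m$. It is unaffected by windows that eventually discard every score, and it approaches $e/(e-1)$ at rate $1/m$.

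We have not found the leading constant in that rate, or a closed form for $\rho_2$. It also remains open how the price of $m$ states depends on the input length, and how it changes when the scores only approximate the posterior.
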